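# DEPENDENCE OF SIMULATED ANNEALING ON THE COOLING CONSTANT

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the finite state annealing chain with an arbitrary proposal matrix and the schedule $T_k=T/\log(k+k_0)$, and ask how the outcome of an infinitely long run varies with $T$. For a partition $\{I,J\}$ of the states, the outcome is recorded by the limit $H(T)$ of the transition matrices of the chain killed on entering $I$. This covers the limiting distribution and the probability $F(T)$ of never visiting $I$. We assume that the zero temperature chain has no periodic closed class in $J$.

We show that $H$ is infinitely differentiable, and of Gevrey order 2, for all $T>0$. It is analytic except at finitely many values, the depths of $J$. Between consecutive depths it extends holomorphically to the disc with that diameter. Every depth is a singular point if $k_0$ is large or the proposal matrix restricted to $J$ is nonsingular. If $J$ has a largest depth $d^*$ and two reachability conditions hold, then $F(T)\sim C(d^*-T)^{-\nu}e^{-\lambda d^*/(d^*-T)}$ as $T\uparrow d^*$. The transition to certain success is then of infinite order.

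## 1. Introduction

Simulated annealing [2] searches a finite set $\Omega$ for a state of low energy by running the Metropolis algorithm while the temperature is lowered to zero. Let $U_i$ be the energy of $i\in\Omega$, and let $Q=[q_{ij}]$ be a stochastic matrix of proposal probabilities. As in Gelfand and Mitter [1], $Q$ need not be symmetric or irreducible. The transition matrix $P(\beta)$ at inverse temperature $\beta$ has entries

$$p_{ij}(\beta)=q_{ij}e^{-\beta\max[0,U_j-U_i]}\quad(j\ne i),\qquad p_{ii}(\beta)=1-\sum_{j\ne i}p_{ij}(\beta).$$

The annealing chain $\{x_k\}$ moves at time $k$ according to $P(1/T_k)$. We take $T_k=T/\log(k+k_0)$ with $k_0>1$ fixed, and call $T>0$ the *cooling constant*.

Let $\{I,J\}$ be a partition of $\Omega$ with $J\neq\emptyset$. The target set $I$ may be empty. Let $A(\beta)$ be the $J\times J$ submatrix of $P(\beta)$, and put

$$H_k(T)=A(1/T_0)\cdots A(1/T_{k-1}),\qquad H(T)=\lim_{k\to\infty}H_k(T).$$

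When $I=\emptyset$, the rows of $H(T)$ are the limiting distributions of the chain. In general, let $\mu$ be the row vector of initial probabilities on $J$ and $\mathbf e$ the column vector of ones. Then

$$F_k(T)=\mu H_k(T)\mathbf e,\qquad F(T)=\mu H(T)\mathbf e$$

are the probabilities of missing $I$ up to time $k$ and of missing it forever.

Gelfand and Mitter [1, Theorem 3.1] bound $F_k(T)$ in terms of a constant $U^*$ obtained by summing the uphill steps along paths to $I$. As $k\to\infty$ their bound tends to zero if $T\ge U^*$, and to an expression of the form $\exp[-b(T)/(U^*-T)]$ if $T<U^*$. They propose tuning $T$ by means of this bound. Hajek [3] found the exact threshold $d^*$ for convergence to the minimum energy states, and Tsitsiklis [4] and Chiang and Chow [5] treated nonreversible chains. Catoni [6] gave sharp estimates of exit times. The long-run behavior below the threshold was studied by Miclo [7] and by Niemiro and Pokarowski [8].

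These works describe the chain under a given schedule. The bound in [1] suggests another question. As a function of $T$, that bound is smooth and has one essential singularity. Does the true outcome behave in this way, and where are its singularities? The set of states in which the chain can freeze changes abruptly at certain values of $T$, so even continuity needs an argument. We know of no earlier result on smoothness or analyticity in $T$.

In Section 2 we introduce an aperiodicity condition, assumed throughout, and define the depths of $J$. In Section 3 we show that $H$ is smooth on $(0,\infty)$, with $r$-th derivative locally bounded by $C^{r+1}(r!)^2$. Under reachability conditions we find the asymptotic form of $F_k(T)$ as $k\to\infty$ and $T$ tends to the largest depth, and deduce that the exponent 2 is optimal. In Section 4 we prove our main result, that $H$ is analytic away from the depths. This holds although $H_k(T)$ can be unbounded for complex $T$ arbitrarily near the real axis. We also prove a converse when $k_0$ is large or the restriction of $Q$ to $J$ is nonsingular.

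## 2. Notation and Preliminaries

We write $1$ for an identity matrix and $\|\cdot\|$ for the Euclidean operator norm. The letters $c,C$ denote positive constants which may change from line to line. For a matrix function $M$ and $t-s\in\mathbb N_0$, let

$$M[s,t)=M(s)M(s+1)\cdots M(t-1),$$

and let $M[s,\infty)$ be the limit when it exists. A state *can reach* a set if some path with positive $Q$-probabilities leads there. Our standing assumption is:

**(A)** Every closed communicating class of $P(\infty)$ contained in $J$ is aperiodic.

Equivalently, $A(\infty)$ has no eigenvalue of modulus one other than 1.

The energy is constant on a closed class of $P(\infty)$. Such a class is either closed under $Q$ or contains a state $j$ with an uphill proposal. In the second case $p_{jj}(\beta)>0$ for all $0<\beta\le\infty$. Hence (A) holds if every $j\in J$ can reach $I$. It also holds if $Q$ is irreducible and the energy is not constant.

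**Lemma 2.1** Let $s_0\geq1$ and $\delta>0$. Suppose that $\|D(t)\|\le1$ and $\|M(t)-D(t)\|\le Kt^{-1-\delta}$ for $t\in s_0+\mathbb N_0$. Then

$$\|M[s,t)-D[s,t)\|\le Cs^{-\delta},\tag{2.1}$$

where $C$ depends only on $K,\delta$. If $D[s,\infty)$ exists for every $s$, then so does $M[s,\infty)$, and

$$M[s_0,\infty)=M[s_0,s)D[s,\infty)+O(s^{-\delta}).\tag{2.2}$$

**Proof** Expanding the product bounds the left side of (2.1) by $\exp(\sum_{u\ge s}Ku^{-1-\delta})-1$. Thus the products are bounded, and $M[s_0,t)=M[s_0,s)D[s,t)+O(s^{-\delta})$ uniformly in $t\ge s$. Let $t\to\infty$ and then $s\to\infty$. ∎

Let $\mathcal R$ be the ring of series $f(\beta)=\sum_a c_ae^{-a\beta}$ which converge absolutely in some right half-plane and whose exponents form a locally finite subset of $[0,\infty)$. We use three elementary facts.

- A holomorphic function of finitely many $f_i\in\mathcal R$, defined near $(f_i(\infty))$, belongs to $\mathcal R$.
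- If all exponents of $f\in\mathcal R$ are at least $a$, then $e^{a\beta}f\in\mathcal R$.
- Both $f(\beta)-f(\infty)$ and $f'(\beta)$ are $O(e^{-c\operatorname{Re}\beta})$.

The next proposition separates the time scales of $A(\beta)$. It is a version with real exponents of Kato's reduction process [9], which was applied to Markov chains in [10].

**Proposition 2.1** Assume (A). There are numbers $0=d_0<d_1<\dots<d_m$ and matrices $V,G_0,\dots,G_m$ over $\mathcal R$, with $V(\infty)$ invertible, such that

$$B(\beta):=V^{-1}AV=1+\operatorname{diag}\big(G_0,\ e^{-d_1\beta}G_1,\ \dots,\ e^{-d_m\beta}G_m,\ 0\big).\tag{2.3}$$

The eigenvalues of $\bar G_l:=G_l(\infty)$ have negative real parts, and $1+\bar G_0$ has spectral radius less than one. Only the first and last blocks may be empty.

**Proof** Start with $L=A-1$. The matrices $e^{uL(\beta)}$ are substochastic, and so are bounded uniformly in $u\ge0$ and large real $\beta$. If $L\ne0$, write $L=e^{-d\beta}G$ with $G$ over $\mathcal R$ and $G(\infty)\ne0$. Then $e^{uG(\infty)}$ is bounded for $u\geq 0$. Hence the eigenvalues $z$ of $G(\infty)$ satisfy $\operatorname{Re}z\le0$, and the eigenvalue zero, if present, is semisimple.

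For each $u>0$, the number $e^{uz}$ is a limit of eigenvalues of the substochastic matrices $\exp[ue^{d\beta}(A(\beta)-1)]$. By compactness it is an eigenvalue of a substochastic matrix. If $\operatorname{Re}z=0$, the Perron–Frobenius theorem makes $e^{uz}$ a root of unity for every $u$, and so $z=0$.

Let $\Pi(\beta)$ be the spectral projection of $G(\beta)$ for the eigenvalues near zero. It is a matrix over $\mathcal R$. Conjugate $L$ by $\Pi\Pi(\infty)+(1-\Pi)(1-\Pi(\infty))$, which tends to $1$, and then by a constant matrix. This splits $L$ into a nonempty block of the required form and a block $L'$.

By semisimplicity $L'=o(e^{-d\beta})$. The matrices $e^{uL'(\beta)}$ are again uniformly bounded, so we may repeat the argument with $L'$. Finally, the eigenvalues of $1+\bar G_0$ are those of $A(\infty)$ other than 1, and (A) applies. ∎

We call $d_1,\dots,d_m$ the *depths* of $J$. We assign $d_{m+1}=\infty$ to the last block.

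**Remarks on Proposition 2.1** (1) The depths are the exponential rates at which eigenvalues of $A(\beta)$ approach 1. They can be computed by Wentzell's graph formula [11]. If $Q$ is symmetric and irreducible and $I$ is the set of minimum energy states, then $d_m$ is Hajek's constant. Our proofs do not use these identifications.

(2) Choose bases in which each $\bar G_l$ is nearly diagonal. Then $\|1+\bar G_0\|<1$, and every $\bar G_l$ has negative definite Hermitian part. Consequently, for some $c>0$ and all $z$ with $|\arg z|\le c$,

$$\|e^{z\bar G_l}\|\le e^{-c|z|},\qquad \|1+zG\|\le1-c|z|\quad\text{if }|z|\le c,\ \|G-\bar G_l\|\le c.\tag{2.4}$$

Now put $\beta(t)=(\log t)/T$. For large $t$, and uniformly for $T$ in a compact subset of $\operatorname{Re}T>0$,

$$M(t):=B(\beta(t))V(\beta(t))^{-1}V(\beta(t+1))=B(\beta(t))+O\big(t^{-1}e^{-c\operatorname{Re}\beta(t)}\big).\tag{2.5}$$

If $s=k+k_0$ is large and $t=k'+k_0\ge s$, then

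$$H_{k'}(T)=H_k(T)\,V(\beta(s))\,M[s,t)\,V(\beta(t))^{-1}.\tag{2.6}$$

The first two factors are holomorphic in $T$, and the last tends to $V(\infty)^{-1}$. It therefore suffices to prove regularity for $M[s,\infty)$.

**Example 2.1** (cf. [1, Example 2.1]) Let $\Omega=\{1,\dots,5\}$ have energies $1,3,2,4,0$, and let $I=\{5\}$. Let $q_{11}=q_{12}=\frac12$, $q_{i,i\pm1}=\frac12$ for $i=2,3,4$, and $q_{54}=1$. The eigenvalues of $1-A(\beta)$ are asymptotic to $1$, $1$, $\frac14e^{-\beta}$ and $\frac14e^{-3\beta}$. The depths are 1 and 3, whereas $U^*=4$.

## 3. Smoothness and Critical Behavior

We first study $H$ near an arbitrary point $T_c>0$, which may be a depth. Call block $l$ of (2.3) *fast*, *critical* or *slow* according as $d_l<T_c$, $d_l=T_c$ or $d_l>T_c$. Let $B_f(t)$ be the fast part of $B(\beta(t))$. If block $l$ is critical, let $G=\bar G_l$. Define

$$\eta=\frac{T_c}{T}-1,\qquad \tau(s,t)=\int_s^tu^{-1-\eta}du,\qquad D(t)=\operatorname{diag}\big(B_f(t),\ e^{\tau(t,t+1)G},\ 1\big).$$

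Absent blocks are omitted here and below.

**Proposition 3.1** Assume (A). There are $\delta\in(0,\frac12]$, $t_*>1$, and a complex disc about $T_c$ on which $|\eta|\le\delta/(4|J|)$, such that for $T$ in the disc and $t\ge t_*$:

(i) $\|M(t)-D(t)\|\le Ct^{-1-\delta}$;

(ii) if $|\operatorname{Im}T|\log t\le c$, then $\|B_f(t)\|\le1-ct^{-1+\delta}$ and $\|D(t)\|\le1$.

The constants do not depend on $k_0$.

**Proof** Choose the disc and $\delta$ so that $\operatorname{Re}(d_l/T)\le1-\delta$ for fast blocks and $\operatorname{Re}(d_l/T)\ge1+\delta$ for slow blocks with $l\le m$. We may also arrange that $G_l(\beta(t))-\bar G_l=O(t^{-2\delta})$ and that the error in (2.5) is $O(t^{-1-\delta})$. Then shrink the disc to obtain the bound on $\eta$.

The slow blocks of $B$ are $1+O(t^{-1-\delta})$. The critical blocks of $B$ and $D$ are both $1+t^{-1-\eta}G+O(t^{-1-\delta})$. This proves (i). Under the hypothesis of (ii), the numbers $t^{-d_l/T}$ and $\tau(t,t+1)$ have small arguments. So (ii) follows from (2.4) and $\|1+\bar G_0\|<1$. ∎

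**Theorem 3.1** Assume (A). Then $H(T)$ exists for every $T>0$ and is infinitely differentiable in $T$. For every compact subinterval of $(0,\infty)$ there is a $C$ such that on this interval

$$\|H^{(r)}(T)\|\le C^{r+1}(r!)^2,\qquad r\in\mathbb N_0.\tag{3.1}$$

**Proof** We work on a small real interval about $T_c$. Take $s_0\in k_0+\mathbb N_0$ with $s_0\ge t_*$, and put $s_n=s_0+2^n-1$. For real $T$ all the products $D[s,\infty)$ exist, and

$$D[s_n,\infty)=\operatorname{diag}(0,\varphi_n,1),\qquad \varphi_n(T)=\begin{cases}\exp(Gs_n^{-\eta}/\eta)&\text{if }T<T_c,\\0&\text{if }T\ge T_c.\end{cases}$$

By Lemma 2.1, $M[s_0,\infty)$ exists, and hence so does $H(T)$. Telescoping (2.2) gives

$$M[s_0,\infty)=D[s_0,\infty)+\sum_{n\ge1}K_n\,D[s_n,\infty),\tag{3.2}$$

where

$$K_n=M[s_0,s_{n-1})\big(M[s_{n-1},s_n)-D[s_{n-1},s_n)\big).$$

The function $K_n$ is holomorphic on the disc. By Proposition 3.1 and (2.1), applied to finite products, it is $O(2^{-\delta n})$ for $|\operatorname{Im}T|\le c/n$. Cauchy's estimate gives, for real $T$,

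$$\|K_n^{(r)}\|\le C^{r+1}r!\,n^r2^{-\delta n}.$$

Next fix a real $T<T_c$ and $n\ge1$. On the disc of radius $c\min(\eta,1/n)$ about $T$, the number $s_n^{-\eta}/\eta$ differs from its central value by a factor close to one. By (2.4), the continuation of $\varphi_n$ to this disc has norm at most 1, and at most $e^{-c/\eta}$ if $\eta\le1/n$. Thus

$$\|\varphi_n^{(r)}(T)\|\le\begin{cases}C^rr!\,n^r&\text{if }\eta\ge1/n,\\C^rr!\,\eta^{-r}e^{-c/\eta}&\text{if }0<\eta\le1/n.\end{cases}$$

All derivatives tend to zero as $T\uparrow T_c$, so $\varphi_n$ is smooth. Since $\eta^{-r}e^{-c/\eta}\le(r/c)^r$, we have $\|\varphi_n^{(r)}\|\le C^rr!(n+r)^r$ throughout the interval. The bound for $\varphi_1$ also holds for $\varphi_0$.

By Leibniz's rule, the $r$-th derivative of the $n$-th term of (3.2) is at most $C^{r+1}r!(n+r)^r2^{-\delta n}$. Finally, $(n+r)^r\le C^rr!\,2^{\delta(n+r)/2}$. Summing over $n$ and using (2.6) proves (3.1). ∎

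**Remarks on Theorem 3.1** (1) We claim no novelty for the existence of the limit at a fixed $T$; compare [7], [8].

(2) Let $\sigma(T)$ be the total size of the blocks with $d_l>T$. Taking $T_c=T$ in (2.2) exhibits $H(T)$ as a limit of matrices of rank at most $\sigma(T)$. Hence

$$\operatorname{rank}H(T)\le\sigma(T).\tag{3.3}$$

We now determine how the failure probability vanishes at the largest depth.

**Theorem 3.2** Assume that

(a) every $j\in J$ can reach $I$,

(b) $J$ has at least one depth,

(c) every $j\in J$ can be reached, along a path in $J$, from a state of positive initial probability.

Let $d^*=d_m$, and let $-\lambda<0$ be the largest real part of an eigenvalue of $\bar G_m$. Then $-\lambda$ is itself an eigenvalue. Let $\nu+1$ be the size of its largest Jordan block. There is $C_0\in(0,\infty)$ such that

$$F_k(T)\sim C_0\,\tau^\nu e^{-\lambda\tau},\qquad \tau=\int_1^{k+k_0}u^{-d^*/T}du,\tag{3.4}$$

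as $T\to d^*$ and $k\to\infty$ in any manner. Moreover $F(T)=0$ for $T\ge d^*$, and

$$F(T)\sim C_0e^\lambda\Big(\frac{d^*}{d^*-T}\Big)^{\nu}\exp\Big[-\frac{\lambda d^*}{d^*-T}\Big]\qquad\text{as }T\uparrow d^*.\tag{3.5}$$

**Proof** By (a), condition (A) holds and 1 is not an eigenvalue of $A(\beta)$ for $0<\beta<\infty$. So the last block of (2.3) is empty, and (3.3) gives $F(T)=0$ for $T\ge d^*$. Take $T_c=d^*$, so that there are no slow blocks.

For $u>0$, the nonnegative matrices $\exp[ue^{d^*\beta}(A(\beta)-1)]$ converge as $\beta\to\infty$ to a matrix similar to $\operatorname{diag}(0,e^{uG})$. Let $z$ be an eigenvalue of $G$ with real part $-\lambda$. By the Perron–Frobenius theorem, $e^{u(z+\lambda)}$ is a root of unity for every $u>0$. Hence $z=-\lambda$, and

$$u^{-\nu}e^{\lambda u}\operatorname{diag}(0,e^{uG})\to E\ne0\qquad\text{as }u\to\infty.$$

We continue by Levinson's method [12], keeping the estimates uniform in real $T$ near $d^*$. Let $\tilde M(t)$ and $\tilde D(t)$ be $M(t)$ and $D(t)$ multiplied by $e^{\lambda\tau(t,t+1)}$. Then $\tilde R=\tilde M-\tilde D=O(t^{-1-\delta})$. Since $\tau(t,t+1)=O(t^{-1+\delta/4})$, the fast part of $\tilde D(t)$ still has norm at most $1-ct^{-1+\delta}$ for large $t$. So for large $s$,

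$$\|\tilde D[s,t)\|\le C(1+\tau(s,t))^\nu.$$

Also $(1+\tau(s,t))^\nu\le Ct^{\delta/2}$, because $\nu|\eta|\le\delta/4$. Apply Gronwall's inequality to the identity

$$\tilde M[s,t)=\tilde D[s,t)+\sum_{s\le u<t}\tilde M[s,u)\tilde R(u)\tilde D[u+1,t),\tag{3.6}$$

after dividing by $(1+\tau(s,t))^\nu$. This gives $\|\tilde M[s,t)\|\le C(1+\tau(s,t))^\nu$, uniformly in $s,t,T$.

Fix $s$, divide (3.6) by $\tau(s,t)^\nu$, and let $(T,t)\to(d^*,\infty)$. Then $\tau(s,t)\to\infty$, and the terms of the sum are dominated by $Cu^{-1-\delta/2}$. Therefore

$$\tau(s,t)^{-\nu}\tilde M[s,t)\to Z_sE,\qquad Z_s=1+\sum_{u\ge s}\tilde M[s,u)\tilde R(u)\Big|_{T=d^*}=1+O(s^{-\delta/2}).$$

Write $s=h+k_0$. By (2.6), $\tau^{-\nu}e^{\lambda\tau}F_k(T)$ converges to

$$C_0=s^\lambda\mu H_h(d^*)L_s\mathbf e,\qquad L_s=V\big((\log s)/d^*\big)Z_sE\,V(\infty)^{-1}.$$

This holds for every large $h$. Each $L_s$ is nonnegative, being a limit of positive multiples of products of the matrices $A(\beta)$.

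It remains to show that $C_0>0$. As $s\to\infty$, $L_s$ tends to $L_\infty=V(\infty)EV(\infty)^{-1}$. This matrix is nonnegative and nonzero, and $A(\infty)L_\infty=L_\infty$ by (2.3). Thus $v=L_\infty\mathbf e$ is a nonzero nonnegative solution of $A(\infty)v=v$.

The set on which $v$ is maximal is closed under $P(\infty)$. By (a) and the discussion following (A), it contains a state $j$ with $p_{jj}(\beta)>0$ for all $\beta>0$. By (c), $(\mu H_h(d^*))_j>0$ for all large $h$. Also $(L_s\mathbf e)_j>0$ for all large $s$. Hence $C_0>0$, which proves (3.4). Letting $k\to\infty$ first gives $\tau=d^*/(d^*-T)-1$, and (3.5) follows. ∎

**Remarks on Theorem 3.2** (1) By (2.3), the spectral radius of $A(\beta)$ is $1-(\lambda+o(1))e^{-d^*\beta}$. In Example 2.1, with an initial distribution that charges $J$, we get $F(T)\sim C\exp[-3/(4(3-T))]$.

(2) The exponent 2 in (3.1) is optimal. Suppose it could be replaced by $\gamma\in(1,2)$. All derivatives of $F$ vanish at $d^*$, so Taylor's formula would give $F(d^*-x)\le C^{r+1}(r!)^{\gamma-1}x^r$ for every $r$. Optimizing over $r$ gives $F(d^*-x)\le C\exp(-cx^{-1/(\gamma-1)})$, which contradicts (3.5).

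(3) The factor $e^{-\lambda\tau}$ is what exit time estimates such as those of [6] lead one to expect. Formula (3.4) gives relative error $o(1)$, uniformly through the threshold and without reversibility. At $T=d^*$ it reads $F_k\sim C_0(\log k)^\nu k^{-\lambda}$.

## 4. Analyticity

The usual way to prove that a limit is analytic is to bound the approximants on a complex neighborhood. This can fail as soon as $T$ exceeds the smallest depth.

**Example 4.1** Let $J$ be a single state, with $A(\beta)=1-qe^{-\beta}$ and $0<q\leq1$. For nonreal $T$ with $\frac12<\operatorname{Re}(1/T)<1$,

$$\log H_k(T)=-q\,\frac{k^{1-1/T}}{1-1/T}+O(1).$$

The leading term spirals outward, so $H_k(T)$ is unbounded.

Each depth below $T$ therefore needs its own path to infinity in the complex $\beta$-plane. We shall remove the fastest block, with exponentially small error, and then move to the path of the next block. The move costs only a subexponential factor. These two estimates are combined by the following form of the two-constants theorem [13].

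**Theorem (two constants)** Let $\Delta',\Delta''$ be open discs centered on the real axis, with $\overline{\Delta'}\subset\Delta''$. There is $\omega\in(0,1)$ with the following property. If $f$ is holomorphic on $\Delta''$, $|f|\le b$ there, and $|f|\le a\le b$ on $\Delta''\cap\mathbb R$, then $|f|\le a^\omega b^{1-\omega}$ on $\Delta'$.

Fix $p\in\{0,\dots,m\}$. Let $\mathbb D_p$ be the open disc with diameter $(d_p,d_{p+1})$, or the half-plane $\operatorname{Re}T>d_m$ if $p=m$. Thus

$$\mathbb D_p=\Big\{T:\ \operatorname{Re}\frac1{T-d_p}>\frac1{d_{p+1}-d_p}\Big\}.\tag{4.1}$$

All discs in the $T$-plane are centered on the real axis from now on. Fix a disc $\Delta$ with closure in $\mathbb D_p$. Constants may depend on $\Delta$.

For $0\le l\le p$, put $a_l=T-d_l$. Define the *clock* of level $l$ and its inverse on the positive axis by

$$t_l(\beta)=\frac T{a_l}e^{a_l\beta},\qquad \beta_l(t)=\frac{\log t+\log(a_l/T)}{a_l}.$$

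The logarithm is principal; note that $\operatorname{Re}(a_l/T)>0$. We have $dt_{l+1}/dt_l=e^{-(d_{l+1}-d_l)\beta}$.

Let $\Gamma(T)=\{x(\bar T-d):x\ge0,\ 0\le d\le d_p\}$. This convex cone contains every $1/a_l$. On it the quantities $|\beta|$, $\operatorname{Re}\beta$ and $\operatorname{Re}(a_l\beta)$ are comparable, uniformly for $T\in\Delta$, because

$$\operatorname{Re}[a_l(\bar T-d)]=(\operatorname{Re}T-d_l)(\operatorname{Re}T-d)+(\operatorname{Im}T)^2\ge c.$$

Define

$$\Gamma_l(N,T)=\{\beta\in\Gamma(T):\operatorname{Re}(a_l\beta)\ge\log N\},$$

$$\mathcal O_l(N,\rho)=\{(\beta,T):T\in\Delta,\ \operatorname{dist}(\beta,\Gamma_l(N,T))<\rho\}.$$

The set $\mathcal O_l(N,\rho)$ is open in $\mathbb C^2$, and its sections at fixed $T$ are convex. Choose $\rho_p>1+\sup_{l\le p,\,T\in\Delta}|a_l^{-1}\log(a_l/T)|$, and put $\rho_l=\rho_p+4(p-l)$. Then $(\beta_l(t),T)\in\mathcal O_l(N,\rho_p)$ for real $t\ge N$.

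For large $N$, comparability gives

$$|t_l|\ge cN,\qquad \operatorname{Re}\beta\ge c\log|t_l|\qquad\text{on }\mathcal O_l(N,\rho_0).\tag{4.2}$$

It also gives $\kappa\in(0,1)$ such that, for $l<p$,

$$\operatorname{Re}(a_{l+1}\beta)\le(1-\kappa)\operatorname{Re}(a_l\beta)\ \text{ on }\Gamma(T),\quad\text{so that}\quad\Gamma_{l+1}(N^{1-\kappa},T)\subset\Gamma_l(N,T).\tag{4.3}$$

At level $l$ we write $t=t_l(\beta)$ and use $t$ as a local coordinate. Thus $f(t+\zeta)$ means the value of $f$ at $\beta+a_l^{-1}\log(1+\zeta/t)$. When we say that $t$ is real, we mean the point $\beta_l(t)$.

A *system of level $l$*, with start $N$ and constants $K,\delta>0$, is a matrix function on $\mathcal O_l(N,\rho_l)$ of the form

$$M=\operatorname{diag}(B_l,\dots,B_m,1)+R,$$

with the block sizes of (2.3), where all terms are holomorphic and

$$\|B_l\|\le1-\delta,\qquad \big\|e^{(d_j-d_l)\beta}(B_j-1)-\bar G_j\big\|\le K|t|^{-\delta}\ \ (l<j\le m),\qquad \|R\|\le K|t|^{-1-\delta}.\tag{4.4}$$

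By (4.2) we may decrease $\delta$ so that also $|e^{-(d_j-d_l)\beta}|\le|t|^{-\delta}$ for $j>l$. We always do so, and take $\delta<1$.

Formula (2.5) and its error bound extend to $\mathcal O_0(N,\rho_0)$, with $|t|$ in place of $t$ in the bound. By (4.2), it defines a system of level 0 when $N$ is large.

The following lemma, proved in the Appendix, removes block $l$ and replaces the remaining recursion by a differential equation. Iterating an approximation until its error is exponentially small is an idea of Neishtadt [14]. For its use in interpolating maps by flows, see [15].

**Lemma 4.1** Let $l<p$, and let $M$ be a system of level $l$ with start $n$. If $n$ is large, there are holomorphic matrix functions $X,\Lambda,\Lambda_j$ on $\mathcal O_l(n,\rho_l-3)$ such that $X=O(|t|^{-1-\delta})$,

$$\Lambda=\operatorname{diag}(\Lambda_{l+1},\dots,\Lambda_m,0)+O(|t|^{-1-\delta}),\qquad \Lambda_j=e^{-(d_j-d_l)\beta}\big(\bar G_j+O(|t|^{-\delta})\big),\tag{4.5}$$

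and, for real $t\ge n$,

$$M(t)\binom{X(t+1)}1=\binom{X(t)}1\Phi(t,t+1)+O(e^{-cn}t^{-1-\delta}).\tag{4.6}$$

Here $\Phi$ is the flow defined by $\partial_t\Phi(s,t)=\Phi(s,t)\Lambda(t)$ and $\Phi(s,s)=1$. All constants, including the lower bound on $n$, depend on $M$ only through $K,\delta$.

**Proposition 4.1** Let $0\le l\le p$, let $K,\delta$ be given, and let $\Delta'$ be a disc with closure in $\Delta$. There is $N_0$ such that the following holds for every system of level $l$ with these constants and start $N\ge N_0$. The product $M[N,\infty)$ exists for real $T\in\Delta$. It extends holomorphically to $\Delta'$, and the extension has norm at most $e^N$.

**Proof** First let $T$ and $t$ be real. The number $e^{-(d_j-d_l)\beta}$ is then positive and comparable to $t^{-(d_j-d_l)/(T-d_l)}$. By (2.4) and (4.4), $\|B_j\|\le1-c/t$ for $l\le j\le p$, while $B_j=1+O(t^{-1-c})$ for $j>p$. Lemma 2.1 shows that the products $M[s,t)$ are uniformly bounded and converge as $t\to\infty$. By (2.2), the columns of $M[N,\infty)$ belonging to block $l$ vanish. Let $Y$ consist of the other columns.

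We prove the extension by downward induction on $l$. Suppose $l=p$. For real $t$ and all $T\in\Delta$, (4.1) gives

$$|e^{-(d_j-d_p)\beta_p(t)}|\le Ct^{-(d_j-d_p)\operatorname{Re}(1/a_p)}\le Ct^{-1-c},\qquad p<j\le m.$$

Hence $M=\operatorname{diag}(B_p,1)+O(t^{-1-c})$. By Lemma 2.1, $M[N,\infty)$ is a uniform limit of holomorphic functions on $\Delta$ and is bounded by a constant.

Now let $l<p$. Choose a disc $\Delta''$ with $\overline{\Delta'}\subset\Delta''$ and $\overline{\Delta''}\subset\Delta$. For each $n\in N+\mathbb N_0$, apply Lemma 4.1 to the restriction of $M$ to $\mathcal O_l(n,\rho_l)$. We construct an approximation $Y_n$ to $Y$.

*Change of clock.* Put $t'=t_{l+1}(\beta)$ and $n'=n^{1-\kappa}$. In the coordinate $t'$, the flow has generator $\Lambda\,dt/dt'$. We have

$$dt/dt'=e^{(d_{l+1}-d_l)\beta}=O(|t/t'|),\qquad |t'|\le C|t|.$$

By (4.5), this generator is block diagonal up to an error $O(|t'|^{-1-\delta})$. Its blocks are $e^{-(d_j-d_{l+1})\beta}(\bar G_j+O(|t'|^{-\delta}))$, followed by a zero block.

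Let $M'(t')$ be the flow from $t'$ to $t'+1$. This shift changes $\beta$ by $O(1/n')$. So by (4.3), $M'$ is holomorphic on $\mathcal O_{l+1}(n',\rho_{l+1})$. It differs by $O(|t'|^{-1-\delta})$ from the flow of the block diagonal part. The first block of the latter flow is $e^{\bar G_{l+1}}+O(|t'|^{-\delta})$, and $\|e^{\bar G_{l+1}}\|<1$. By (4.2), its other blocks satisfy (4.4) at level $l+1$ with a smaller $\delta$.

Thus $M'$ is a system of level $l+1$ with start $n'$, and its constants depend only on $K,\delta$. By induction, $M'[n',\infty)$ extends holomorphically to $\Delta''$ with norm at most $e^{n'}$. Let $\Psi$ be the flow along the segment from $\beta_l(n)$ to $\beta_{l+1}(n')$. This segment lies in the domain of $\Lambda$ by convexity. Define

$$Y_n=M[N,n)\binom{X(n)}1\Psi\,M'[n',\infty),$$

which is holomorphic on $\Delta''$.

*The bound for complex $T$.* By (4.4), $\|M(t)\|\le1+Ct^{-\delta}$, so $\|M[N,n)\|\le\exp(Cn^{1-\delta})$. In the coordinate $\beta$, the generator of the flow is $a_lt\Lambda=O(|t'|+1)$. By (4.3), $|t'|\le Cn'$ at both ends of the segment. The same bound holds along it, since $\log|t'|$ is affine in $\beta$. The segment has length $O(\log n)$, so $\|\Psi\|\le\exp(Cn'\log n)$. Hence there is a fixed $\theta<1$ such that, when $N_0$ is large,

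$$\|Y_n\|\le\exp(n^\theta)\qquad\text{on }\Delta''.\tag{4.7}$$

*The error for real $T$.* By (4.5), the first paragraph of this proof applies also to the factors $\Phi(t,t+1)$. Their products are therefore uniformly bounded and convergent. Since $\Lambda\to0$, $\Phi(n,t)$ converges as $t\to\infty$ through all real values. Following the points at which $t'\in n'+\mathbb N_0$ identifies its limit as $\Psi M'[n',\infty)$.

Multiply (4.6) by $M[n,t)$ on the left and $\Phi(t+1,u)$ on the right, and sum over $n\le t<u$. The sum telescopes to

$$M[n,u)\binom{X(u)}1=\binom{X(n)}1\Phi(n,u)+O(e^{-cn}).$$

Let $u\to\infty$, so that $X(u)\to0$, and multiply by the bounded matrix $M[N,n)$. We obtain

$$\|Y-Y_n\|\le Ce^{-cn}\qquad\text{on }\Delta''\cap\mathbb R.\tag{4.8}$$

*Convergence.* Apply the two-constants theorem to the entries of $Y_{n+1}-Y_n$. By (4.7) and (4.8),

$$\|Y_{n+1}-Y_n\|\le C\exp[-\omega cn+(n+1)^\theta]\qquad\text{on }\Delta'.$$

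This is summable. So $Y_n$ converges uniformly on $\Delta'$ to a holomorphic extension of $Y$. The extension has norm at most $\exp(N^\theta)+C\le e^N$ when $N_0$ is large. ∎

**Theorem 4.1** Assume (A). For each $p=0,\dots,m$, the restriction of $H$ to $(d_p,d_{p+1})$ extends holomorphically to $\mathbb D_p$. In particular, $H$ and $F$ are real analytic at every $T>0$ which is not a depth of $J$.

**Proof** Apply Proposition 4.1 to the level 0 system (2.5), with $N\in k_0+\mathbb N_0$ large. By (2.6), $H$ extends to $\Delta'$. The discs $\Delta'\subset\Delta$ can be chosen to exhaust $\mathbb D_p$, and the extensions agree by the identity theorem. ∎

The next theorem shows that no depth can in general be omitted.

**Theorem 4.2** Assume (A) and one of the following:

(a) the matrix $[q_{ij}]_{i,j\in J}$ is nonsingular,

(b) $k_0$ is sufficiently large, depending on $U$, $Q$ and $J$.

Then the points of $(0,\infty)$ at which $H$ is not analytic are exactly $d_1,\dots,d_m$.

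**Proof** Fix $1\le l\le m$ and $T_c\in(d_{l-1},d_l)$, and put $\sigma=\sigma(T_c)$. At $T=T_c$, Proposition 3.1 and (2.1) give

$$M[s,\infty)=\operatorname{diag}(0,1)+O(s^{-\delta}),$$

where the identity block has size $\sigma$. So this matrix has rank at least $\sigma$ for all $s$ beyond a bound independent of $k_0$.

In case (b), take $s=k_0$ in (2.6) to get $\operatorname{rank}H(T_c)\ge\sigma$. In case (a), the entire function $\det A(\beta)$ is nonzero at $\beta=0$. Choosing $T_c$ outside a countable set makes every $H_k(T_c)$ invertible, and (2.6) gives the same conclusion.

Thus some minor of $H$ of order $\sigma$ is nonzero at $T_c$. By (3.3), this minor vanishes on $(d_l,d_{l+1})$. If $H$ were analytic at $d_l$, Theorem 4.1 would make it analytic on all of $(d_{l-1},d_{l+1})$. This contradicts the identity theorem. ∎

**Remarks on Theorems 4.1 and 4.2** (1) In Example 2.1, condition (a) holds. So $H$ is smooth on $(0,\infty)$ and fails to be analytic precisely at $T=1$ and $T=3$. The singularity at $U^*=4$ in the bound of [1] is not shared by the chain.

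(2) Let $I=\emptyset$, let $Q$ be irreducible, and let the energy be nonconstant. The limiting distribution of the annealing chain is then smooth in $T$ and analytic away from the depths. Under (a) or (b), the limiting distributions from the various initial states determine all the depths through their singularities.

## 5. Conclusion

Under an aperiodicity condition, the outcome of logarithmic annealing depends smoothly on the cooling constant, and analytically between depths. When $k_0$ is large or the restricted proposal matrix is nonsingular, each depth is a singularity of $H$ at which every derivative remains continuous. Under the hypotheses of Theorem 3.2, we have found the form of the singularity of $F$ at the threshold for certain success.

Theorem 4.2 concerns the whole matrix $H$. We have not determined when the single function $F$ is singular at a depth smaller than $d^*$. Our constants depend on the landscape, and we have not estimated their growth with the number of states.

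## 6. Appendix

**Proof of Lemma 4.1** For a holomorphic matrix function $Z$, put

$$\|Z\|_\rho=\sup_{\mathcal O_l(n,\rho)}|t|^{1+\delta}\|Z\|.$$

By (4.2), a shift $t\mapsto t+\zeta$ with $|\zeta|\le8$ changes $\beta$ by less than $C_1/n$, for a fixed $C_1$. It changes $|t|$ by a factor $1+O(1/n)$. Below, $o(1)$ refers to $n\to\infty$ and is uniform.

We use the following iteration twice. Let $\mathcal F$ be a map which commutes with restriction. Suppose that for $\rho'-1\le\rho\le\rho'$ it sends the ball $\|Z\|_\rho\le K_1$ into the ball $\|Z\|_{\rho-C_1/n}\le K_1$, with Lipschitz constant $\vartheta<1$. Iterate $\lfloor n/C_1\rfloor-1$ times, starting from zero. The result $Z$ and its image $\mathcal FZ$ are both defined on $\mathcal O_l(n,\rho'-1)$, and

$$\|Z\|_{\rho'-1}\le K_1,\qquad \|\mathcal FZ-Z\|_{\rho'-1}\le K_1\vartheta^{\,n/C_1-2}.\tag{A.1}$$

*Removal of block $l$.* Write $M$ in $2\times2$ block form, with index 1 for block $l$ and index 2 for the rest. For large $n$,

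$$\|M_{11}\|\le1-\delta/2,\qquad M_{12},M_{21}=O(|t|^{-1-\delta}),\qquad M_{22}=1+O(|t|^{-\delta}).$$

Define

$$S_X(t)=M_{22}(t)+M_{21}(t)X(t+1),\qquad \mathcal FX(t)=\big(M_{11}(t)X(t+1)+M_{12}(t)\big)S_X(t)^{-1}.$$

On any fixed ball, $S_X^{-1}=1+o(1)$, and

$$\mathcal FX-\mathcal FX'=\big(M_{11}-(\mathcal FX')M_{21}\big)\big(X(t+1)-X'(t+1)\big)S_X^{-1}.$$

So the Lipschitz constant is at most $1-\delta/4$ for large $n$. The weighted norm of $\mathcal F0$ is bounded independently of $n$. Hence a sufficiently large fixed ball is mapped into the ball of the same radius.

Apply (A.1) with $\rho'=\rho_l$ to obtain $X$, and put $S=S_X$. On $\mathcal O_l(n,\rho_l-1)$,

$$M(t)\binom{X(t+1)}1=\binom{\mathcal FX(t)}1S(t)=\binom{X(t)}1S(t)+O(e^{-cn}|t|^{-1-\delta}),\tag{A.2}$$

$$S=\operatorname{diag}(B_{l+1},\dots,B_m,1)+O(|t|^{-1-\delta}).\tag{A.3}$$

If block $l$ is empty, take $S=M$.

*Interpolation by a flow.* The power series for the logarithm defines $\log S=O(|t|^{-\delta})$. Cauchy's estimate on a unit disc in $\beta$, together with $dt/d\beta=a_lt$, gives

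$$\frac d{dt}\log S=O(|t|^{-1-\delta})\qquad\text{on }\mathcal O_l(n,\rho_l-2).\tag{A.4}$$

Let $\Phi_W$ be the flow with generator $\log S+W$, and define

$$\mathcal GW(t)=W(t)+S(t)-\Phi_W(t,t+1).$$

The matrix $S(t)$ is the unit time flow of the constant generator $\log S(t)$. By (A.4), the weighted norm of $\mathcal G0$ is therefore bounded independently of $n$.

Let $W,W'$ lie in a fixed ball, and put $Z=W-W'$. Variation of constants gives

$$\mathcal GW(t)-\mathcal GW'(t)=Z(t)-\int_0^1\Phi_W(t,t+u)\,Z(t+u)\,\Phi_{W'}(t+u,t+1)\,du.$$

Both flows in the integral are $1+o(1)$. By the Schwarz lemma,

$$\|Z(t+u)-Z(t)\|\le\tfrac14\sup_{|\zeta|\le8}\|Z(t+\zeta)\|,\qquad0\le u\le1.$$

Thus $\mathcal G$ has Lipschitz constant at most $\frac12$ for large $n$. As before, it maps a sufficiently large fixed ball into the ball of the same radius.

Apply (A.1) with $\rho'=\rho_l-2$. On $\mathcal O_l(n,\rho_l-3)$ we obtain

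$$W=O(|t|^{-1-\delta}),\qquad S(t)-\Phi_W(t,t+1)=O(e^{-cn}|t|^{-1-\delta}).$$

Put $\Lambda=\log S+W$ and $\Lambda_j=\log B_j$. Then (A.3) and (4.4) give (4.5), and (A.2) gives (4.6). ∎
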